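# Introspection dynamics with three or more options on two switching weighted networks can approximate every continuous neutral decision rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups often choose among several options while their contacts keep changing. In the model of Liu and Chen, individuals weigh the intrinsic value of an option together with its social appeal. With two options and weak selection, a dynamic network then matters only through its time-averaged degree. We ask which outcomes are possible with at least three options and a fixed positive selection intensity. Under introspection dynamics, continuity and symmetry under renaming of the options turn out to be the only constraints. Every such map from option parameters to population frequencies is approximated, uniformly on any compact set of positive parameters, by random switching between two suitably constructed weighted trees. In particular, each tree alone can produce near consensus on the best option while switching produces near consensus on the option that is worst in both respects. This outcome is impossible with a static network or with two options. When social appeals are equal, two unweighted connected graphs suffice for the approximation. For logit updating with equal appeals on weighted networks, we find a sharp threshold: the approximation holds if an isolated individual chooses every option with probability below one half, and otherwise the best option keeps at least half of the population on average.

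## 1. Introduction

Committees, animal groups and robot swarms reach decisions through local interactions. Each member has some ability to assess the options and some tendency to agree with others. A central aim of the theory of collective decision-making is to determine what these individual tendencies imply for the choice of the group.

Social influence is known to cause errors. Too many social learners can let an inferior option prevail [1]. Fair and monotone aggregation selects the best alternative when every social type has many members, but majority dynamics on other graphs errs with probability bounded away from zero [2]. Changing contacts add further effects: switching between networks can favor cooperation although each network alone inhibits it [3]. Liu and Chen [4] combined intrinsic value, social influence and network switching in a two-option model with introspection dynamics [5]. Under weak selection, they showed that social appeal can compensate for low intrinsic value, to an extent set by the time-averaged degree. They proposed the case of more options for future work.

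In their result, an option that prevails has an advantage of some kind. One expects this to hold generally, because every individual prefers valuable and popular options, and the network changes without regard to anyone's choice. It is therefore natural to ask which relations between the options and the collective outcome hold on all dynamic networks.

We answer this question for every number of options $q\ge3$ and every positive selection intensity. Our contributions are as follows.

(1) Under introspection dynamics, every continuous rule that ignores the names of the options can be approximated, on any compact set of positive parameters, by switching between two weighted trees (Theorem 2). These two conditions are also necessary. By contrast, a dominated option never outperforms the option dominating it if the network is static or $q=2$ (Theorem 1).

(2) When the options have equal social appeal, the same approximation is possible with two unweighted connected graphs (Theorem 3).

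(3) Under logit updating with equal appeals, we determine exactly when the best option is protected against all weighted dynamic networks (Theorem 4).

The first result is similar in spirit to McKelvey's theorem on agenda control [6], although our networks cannot refer to the options at all. Our proofs embed circuits in the dynamics through the two-phase clocking of digital electronics. Related embeddings are known for majority networks with scheduled updates [7] and for periodically driven physical systems [8]; see also [9]. We also use the dual discriminator of Fried and Pixley [10], the interpolation argument of Baker and Pixley [11], and von Neumann's idea of amplification by iteration [12]. The new step is to obtain these logical operations, including non-monotone ones, from conformist individuals, with unknown parameters and no prepared initial state.

Section 2 defines the model. Section 3 treats static networks and binary options, Section 4 states the main results, and Section 5 discusses them. The proofs are in Appendix A.

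## 2. Evolutionary model with multiple options and introspection dynamics

Each of $N$ individuals holds an option $s_i\in[q]=\{1,\dots,q\}$. The current network is undirected, with weights $\omega_{ij}\ge0$ and no loops. Option $c$ has intrinsic value $\Pi_c>0$ and social appeal $k_c\Pi_c>0$. As in [4], its perceived utility for individual $i$ is
$$U_i(c)=\Pi_c+n_c k_c\Pi_c,\qquad n_c=\sum_{j:\,s_j=c}\omega_{ij}.$$

In one step, a uniformly chosen individual $i$ considers a uniformly chosen option $c\ne s_i$. It adopts $c$ with probability
$$\frac1{1+e^{-\beta(U_i(c)-U_i(s_i))}},$$
where $\beta>0$ is the selection intensity. This is introspection dynamics [5].

A *dynamic network* consists of finitely many graphs $G_\delta$ with expected durations $t_\delta>1$. After each step on $G_\delta$, the population moves with probability $1/t_\delta$ to a uniformly chosen other graph. All our constructions use two graphs with $t_1=t_2=t$.

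The dynamics depends on the options only through
$$\pi_c=\frac{e^{\beta\Pi_c}}{\sum_{c'}e^{\beta\Pi_{c'}}},\qquad b_c=\beta k_c\Pi_c .$$
Here $\pi$ is the long-run choice distribution of an isolated individual. Let $\Theta$ be the set of all $\theta=(\pi,b)$ in which $\pi$ is a strictly positive probability vector and $b$ is a strictly positive vector. Every point of $\Theta$ occurs for every fixed $\beta>0$. Let $\Theta^{=}$ be the subset on which all $b_c$ are equal.

Options and network together form an irreducible finite Markov chain. We write $f(\mathbf s)$ for the vector of option frequencies, $\mathbb E_\theta$ for the stationary expectation, and $\langle f\rangle=\mathbb E_\theta f(\mathbf s)$.

A *listing* is a tuple $\rho=(\rho_1,\dots,\rho_q)$ containing each option once. The relabelled parameter is $\theta^\rho=(\pi_{\rho_j},b_{\rho_j})_{j\in[q]}$. Throughout, $K$ is a compact subset of $\Theta$ that is closed under relabelling.

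A *decision rule* on $K$ is a continuous map $\Phi$ from $K$ to the probability vectors on $[q]$ that is *neutral*:
$$\Phi_j(\theta^\rho)=\Phi_{\rho_j}(\theta).$$
A dynamic network *$\varepsilon$-implements* $\Phi$ if
$$\mathbb E_\theta\|f(\mathbf s)-\Phi(\theta)\|_1<\varepsilon\qquad\text{for all }\theta\in K.$$
Thus one network must serve all parameters in $K$, and the actual frequencies must be close to $\Phi(\theta)$ most of the time.

## 3. Collective decision-making outcomes with static networks or binary options

Option $c$ *dominates* option $c'$ if $\pi_c\ge\pi_{c'}$ and $b_c\ge b_{c'}$. A standard monotone coupling gives the following benchmark.

**Theorem 1.** *Suppose that the network is static or that $q=2$. If $c$ dominates $c'$, then $\langle f_c\rangle\ge\langle f_{c'}\rangle$.*

**Remark 1.** In both settings, an option dominated by all others has average frequency at most $1/q$, at every selection intensity.

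## 4. Collective decision-making outcomes with multiple options in dynamic networks

### 4.1. Weighted networks

For any dynamic network, the map $\theta\mapsto\langle f\rangle$ is continuous and neutral. Both properties pass to uniform limits. Our main result is the converse.

**Theorem 2.** *Let $q\ge3$, let $\Phi$ be a decision rule on $K$, and let $\varepsilon>0$. There are two weighted trees on a common vertex set and an expected duration $t$ such that the resulting dynamic network $\varepsilon$-implements $\Phi$ under introspection dynamics.*

*Consequently, a map on $K$ is a uniform limit of average-frequency maps of dynamic networks if and only if it is a decision rule.*

**Corollary 1.** *Let $q\ge3$. Suppose that throughout $K$ the intrinsic values are distinct and each option dominates all options of lower value. For every rank $j\in[q]$ and every $\varepsilon>0$, there are two weighted trees and an expected duration with the following properties for all $\theta\in K$.*

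1. *On either tree alone, the best option has average frequency above $1-\varepsilon$.*
2. *Under switching, the $j$th best option has average frequency above $1-\varepsilon$.*

**Remark 2.** The construction rests on a simple event. When two individuals become strongly tied, they stay put if they agree. If they disagree, one of them may try a third option before they settle. Disagreement thus leaves a trace, which a chain of such encounters can amplify and use. With two options there is no third option to carry the trace.

### 4.2. Unweighted networks

The trees in Theorem 2 have very unequal weights. For equal social appeals, weights can be dispensed with.

**Theorem 3.** *Let $q\ge3$, let $\Phi$ be a decision rule on $K\subset\Theta^{=}$, and let $\varepsilon>0$. There are two connected unweighted simple graphs on a common vertex set and an expected duration $t$ that $\varepsilon$-implement $\Phi$ under introspection dynamics.*

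**Remark 3.** Fix any $\beta>0$, any distinct intrinsic values and any common positive appeal. Theorem 3 gives an unweighted dynamic network on which the least valuable option has average frequency above $1-\varepsilon$. By continuity, this remains true when its appeal is lowered slightly. That option is then strictly worst in both respects, and either graph alone gives it average frequency at most $1/q$.

### 4.3. Logit updating

Under logit updating [13], the chosen individual reviews all options and takes $c$ with probability proportional to $e^{\beta U_i(c)}$. For $q=2$ this coincides with introspection dynamics.

**Theorem 4.** *Consider logit updating with $q\ge3$ and equal social appeals.*

1. *If $\pi_c\ge1/2$, then $\langle f_c\rangle\ge1/2$ on every dynamic network.*
2. *If $\max_c\pi_c<1/2$ throughout $K\subset\Theta^=$, then for every $\varepsilon>0$, every decision rule on $K$ is $\varepsilon$-implemented by switching between two connected weighted graphs.*

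**Remark 4.** For fixed intrinsic values, the second case applies at every sufficiently small positive $\beta$. The best option is protected exactly when an isolated individual chooses it at least half of the time. Under introspection dynamics, no individual accuracy below one gives this protection.

## 5. Discussion

With at least three options, introspection dynamics alone supports no monotonicity principle for collective outcomes. By Theorem 2, on some dynamic networks a small increase in the value of an option lowers its frequency from nearly one to nearly zero. By Corollary 1, even the outcome on every network configuration does not bound the outcome under switching. Predictions therefore require assumptions about how successive networks fit together.

These conclusions are compatible with weak-selection expansions such as those of [4], which fix the network and let $\beta\to0$. Our networks depend on $K$, $\Phi$ and $\varepsilon$. They are large, purpose-built and switch slowly, and we make no claim about typical random networks. It remains open whether Theorem 3 extends to arbitrary unequal appeals, and whether similar results hold under fast switching.

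## Appendix A

### Proof of Theorem 1

Let $q=2$, let option 1 dominate option 2, and put $h=\log(\pi_1/\pi_2)\ge0$. Whatever the updating individual held, it ends with option 1 with probability $(1+e^{-(h+b_1n_1-b_2n_2)})^{-1}$.

Run a second population with the parameters of the two options exchanged. Use the same initial state, networks, updating individuals and uniform random numbers. If every holder of option 1 in the second population also holds it in the first, then
$$h+b_1n_1-b_2n_2\ge-h+b_2n_1'-b_1n_2',$$
so the inclusion persists. The average frequency of option 1 in the second population equals $\langle f_2\rangle$. Hence $\langle f_1\rangle\ge\langle f_2\rangle$.

For a static network and any $q$, detailed balance shows that the stationary law is proportional to
$$\prod_i\pi_{s_i}\,\exp\Big(\sum_{i<j:\ s_i=s_j}\omega_{ij}b_{s_i}\Big).\tag{A.1}$$
Condition on the set of individuals holding $c$ or $c'$. Their conditional law is the two-option law (A.1) on the induced subgraph, so the first case applies. ∎

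### Circuits on options

From now on $q\ge3$. A *gate* takes options as inputs and returns an option, possibly at random. A *circuit* is a finite acyclic composition of gates, each using independent randomness. We use the dual discriminator $D$ and the near-projection $L$:
$$D(x,y,z)=\begin{cases}x,&x=y,\\ z,&x\ne y,\end{cases}\qquad L(x,y,z)=\begin{cases}y,&x,y,z\text{ pairwise distinct},\\ x,&\text{otherwise}.\end{cases}$$
Start with $o=v$ and successively replace $o$ by $D(o,w_i,u)$. This gives a $D$-circuit $E(v;w_1,\dots,w_n;u)$, which returns $v$ if all $w_i$ equal $v$, and returns $u$ otherwise.

Parts (a) and (c) of the next lemma come from the theory in [10, 11]. We include proofs.

**Lemma 1.**

*(a) For every $g:[q]^n\to[q]$, some $D$-circuit maps $(\rho;\rho_{j_1},\dots,\rho_{j_n})$ to $\rho_{g(j_1,\dots,j_n)}$ for every listing $\rho$.*

*(b) Some circuit of $D$ and $L$ gates takes two $q$-tuples and returns the first if it is a listing, and the second otherwise.*

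*(c) For every $n$, some $D$-circuit returns a listing on each $n$-tuple in which every option occurs at least once and fewer than $n/2$ times.*

*Proof.* (a) Since $D$ commutes with relabelling, assume $\rho_j=j$, so that all constants are available. Encode true and false by an ordered pair $(a,a')$ of distinct options. For $c\notin\{a,a'\}$, the maps $D(\cdot,a,c)$ and $D(\cdot,a',c)$ change the code to $(a,c)$ and $(c,a')$, respectively. As $q\ge3$, these changes connect all codes.

The gate $D(x,a,a')$ encodes the statement $x=a$, and $D(\cdot,\cdot,a')$ is conjunction. For each $\mathbf j\in[q]^n$, we can therefore compute an option $w_{\mathbf j}$ that equals $g(\mathbf j)$ exactly when the input is $\mathbf j$. Start with any $o$, and replace it by $D(w_{\mathbf j},g(\mathbf j),o)$ for each $\mathbf j$ in turn.

(b) Put $y'=L(x,y,z)$ and $z'=L(x,z,y)$. The triple $(x,y',z')$ equals $(x,y,z)$ if these are distinct, and $(x,x,x)$ otherwise. Hence
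$$E\big(v;\,L(v,x,y'),\,L(v,y',z'),\,L(v,z',x);\,u\big)$$
equals $u$ if $x,y,z$ are distinct, because one of the three pairs then avoids $v$. Otherwise it equals $v$.

Start with $u$ and $v$ equal to the $j$th entries of the two tuples. Replace $u$ by this expression for each triple of positions in the first tuple. The result is the required $j$th output.

(c) Let $g_j(\mathbf x)$ be the $j$th option of $\mathbf x$ in order of first occurrence. We first show that some circuit agrees with $g_j$ on any two admissible tuples $\mathbf x,\mathbf x'$.

The pairs of outputs of $D$-circuits on $\mathbf x$ and $\mathbf x'$ form a bipartite graph on two copies of $[q]$. It contains every edge $(x_i,x_i')$, so it has no isolated vertex. Its edges are closed under coordinatewise $D$. For $c\ne c'$,
$$D\big((a,c),(a,c'),(x,y)\big)=(a,y).$$
Thus every vertex of degree at least two is *full*, meaning adjacent to the whole opposite side. There are three cases.

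- No vertex is full. Then the graph is a perfect matching, $\mathbf x'$ is a relabelling of $\mathbf x$, and a projection onto one coordinate works.
- One side has two full vertices. Then the graph is complete and contains the desired pair.
- Otherwise, we may assume that the left side has exactly one full vertex $a$ and the right side has at most one. Every edge avoiding $a$ ends at a full right vertex. So $x_i'$ is constant on $\{i:x_i\ne a\}$, a set of more than $n/2$ positions. This is excluded.

Now induct on the size of a set of admissible tuples. Choose three of its elements, and three circuits, each correct on the set with a different one of these elements removed. Since $D$ returns any value shared by two of its arguments, applying $D$ to these circuits gives one that is correct on the whole set. ∎

An individual whose only edge has weight one and leads to a permanent holder of $y$ has stationary law
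$$p^y_c=\frac{\pi_c\,e^{b_y\mathbf 1[c=y]}}{1-\pi_y+\pi_ye^{b_y}}.$$
Put $\Gamma(\theta)=(p^y_x-p^y_{x'})_{y,x,x'}$.

**Lemma 2.** *Given $K,\Phi,\varepsilon$, there are $\gamma>0$ and $n_0$ with the following property. For every $n$ and every estimator $\hat\Gamma$ defined on $[q]^n$, some $D$-circuit maps $(\rho;\rho_{j_1},\dots,\rho_{j_n})$ to $n_0$ options. Their frequency vector is within $\varepsilon/4$ of $\Phi(\theta)$ in $\ell_1$ whenever $\rho$ is a listing, $\theta\in K$ and $\|\hat\Gamma(\mathbf j)-\Gamma(\theta^\rho)\|_\infty\le\gamma$.*

*Proof.* The continuous map $\Gamma$ is injective. Indeed, it determines each $p^y$. These determine $\pi$, since $\pi_x/\pi_{x'}=p^y_x/p^y_{x'}$ for $y\notin\{x,x'\}$, and then they determine $b$. By compactness, choose $\gamma$ so that $\|\Gamma(\theta)-\Gamma(\theta')\|_\infty\le2\gamma$ implies $\|\Phi(\theta)-\Phi(\theta')\|_1\le\varepsilon/8$ on $K$.

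For each $\mathbf j$, choose $\hat\theta\in K$ with $\Gamma(\hat\theta)$ closest to $\hat\Gamma(\mathbf j)$. With $n_0\ge8q/\varepsilon$, choose indices $g_1(\mathbf j),\dots,g_{n_0}(\mathbf j)$ whose frequency vector is within $\varepsilon/8$ of $\Phi(\hat\theta)$. This vector is within $\varepsilon/4$ of $\Phi(\theta^\rho)$. Output the options $\rho_{g_i(\mathbf j)}$ using Lemma 1(a), and apply neutrality. ∎

Each construction below has three stages: produce a listing $\rho$, estimate $\Gamma(\theta^\rho)$, and apply Lemma 2.

### From circuits to dynamic networks

**Wiring.** By inserting copy gates, arrange the circuit in layers $0,\dots,H+1$, with each gate reading only the preceding layer. Layer 0 is a single *root*, whose output may be any option. Layers $H$ and $H+1$ each consist of copies of the circuit's outputs.

Each gate, and the root, is represented by a group of individuals called a *cell*. A *held* cell has its internal edges and no edges to the preceding layer. A *loaded* cell has no internal edges, and its members are tied only to the cells supplying its inputs.

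In $G_1$ the odd layers are held and the even layers are loaded. In $G_2$ the roles are exchanged. The root is an exception and is held in both. Finally, each output has a group of *followers*, all groups being of equal size. They are tied only to the corresponding cell in whichever of layers $H,H+1$ is held.

**Timing.** Give each pair (individual, option) an independent Poisson clock of rate one. When it rings, the individual compares that option with its own. Rings of options not currently held occur at total rate $\Lambda=N(q-1)$ and reproduce the discrete steps. For logit updating, use one clock per individual and $\Lambda=N$.

Put $t=1+\Lambda\tau$. The number of steps in an exponential period of mean $\tau$ equals $j\ge0$ with probability $t^{-1}(1-1/t)^j$. Call a maximal stay on one graph a *phase*. In stationarity, the number of steps already made in the current phase has exactly this law. Earlier phases have independent lengths with this law shifted by one, which changes it by $1/t$ in total variation.

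Let $H'\in\{H,H+1\}$ be the layer now held, and number the last $H'+1$ phases $0,\dots,H'$. Up to an error probability
$$(H+2)\big(1/\tau+2T/\tau+e^{-\tau}\big),\tag{A.2}$$
we may treat these phases as continuous-time periods with lengths in $[2T,\tau^2]$. We condition on their lengths and on the state at the start of phase 0. All estimates will be uniform in these data and in $\theta\in K$.

In phase $j$, layer $j$ is held and layer $j+1$ is loaded. It therefore suffices to follow one passage through the circuit.

### Proof of Theorem 2

We use two random gates.

- $A(x,y,z)$ returns $x,y,z$ with probabilities $3/8,3/8,1/4$ if they are distinct. Otherwise it returns $x$ or $y$ with equal probability.
- $S(y)$ returns $y$ with probability $1/2$, and otherwise a sample from $p^y$.

Call a gate *available* if circuits of $A$ and $S$ gates approximate it arbitrarily well in total variation, uniformly in its inputs and in $\theta\in K$. Compositions and uniform limits of available gates are available. Below, a prime denotes an independent copy with the same inputs.

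**Step 1: moving to a third option.** Let $B(x,y,z)$ return $z$ if its inputs are distinct, and otherwise $x$ or $y$ with equal probability. Define
$$B_0=A(x,y,x),\qquad B_{n+1}=A(B_n,B_n',z).$$
For inputs that are not distinct, every $B_n$ has the law of $B$. For distinct inputs, $B_n$ has law $(\alpha_n,\alpha_n,1-2\alpha_n)$ on $(x,y,z)$, where $\alpha_{n+1}=\alpha_n-\alpha_n^2/4$. Thus $\alpha_n\to0$, and $B$ is available.

**Step 2: the gates $D$ and $L$.** Draw $r=S(x)$ once and put
$$F(x,y,z)=B\big(A(x,y,r),A'(x,y,r),z\big).$$
If $x=y$, then $F=x$. Suppose $x\ne y$, and let $\mu$ be the law of $A(x,y,r)$ given $r$. Then
$$\mathbb P(F=z\mid r)=\mu_z+\sum_{c\ne c';\ c,c'\ne z}\mu_c\mu_{c'},$$
where the sum is over ordered pairs. For $r\in\{x,y\}$, this is $1/2$. For $r\notin\{x,y\}$, it is $9/16$ if $z\in\{x,y\}$, $17/32$ if $z=r$, and $21/32$ otherwise. The probability that $r\notin\{x,y\}$ is bounded below on $K$. Hence $\mathbb P(F=z)\ge(1+\kappa)/2$ for some $\kappa>0$.

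Now put $F_0=F(x,y,z)$ and $F_{n+1}=F(F_n,F_n',z)$. If $x=y$, every $F_n$ equals $x$. Otherwise $\alpha_n=\mathbb P(F_n=z)$ satisfies $\alpha_0\ge1/2$ and
$$\alpha_{n+1}\ge\alpha_n^2+(1+\kappa)\alpha_n(1-\alpha_n)=\alpha_n+\kappa\alpha_n(1-\alpha_n).$$
So $\alpha_n\to1$ uniformly, and $D$ is available.

Let $w_1,\dots,w_n$ be independent copies of $B(x,z,y)$. Then $E(y;w_1,\dots,w_n;x)=L(x,y,z)$ with probability at least $1-2^{-n}$. Thus $L$ is available too.

**Step 3: the circuit.** From the root output $x_0$, draw many $q$-tuples of independent copies of $S(x_0)$. Each tuple is a listing with probability bounded below. Repeated use of Lemma 1(b) therefore gives a listing $\rho$ with probability as close to one as desired.

Many copies of each $S(\rho_j)$ estimate $\Gamma(\theta^\rho)$ within $\gamma$, by the law of large numbers. Apply Lemma 2, and then approximate all $D$ and $L$ gates. We obtain a circuit of $A$ and $S$ gates whose output frequencies are within $\varepsilon/4$ of $\Phi(\theta)$ with probability at least $1-\varepsilon/16$, for every $x_0$ and every $\theta\in K$. We use $A(x,x,x)$ as the copy gate.

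**Step 4: the cells.** Let $W$ be large. Every cell contains two individuals $u,v$ joined by an edge of weight $W^4$, and the root contains nothing else. An individual is *loaded with* an input by a single edge of weight $W$ to the member $v$ of the supplying cell. Followers are attached in the same way.

An *$x$-anchor* is a further pair, joined by weight $W^4$, both of whose members are loaded with $x$. A tie to an anchor goes to one of its members.

- In an $A$-cell, $u$ is loaded with $x$ and $v$ with $y$. Each is tied by weight $W^3$ to its own $z$-anchor. In addition, $u$ is tied to an $x$-anchor and $v$ to a $y$-anchor, both by weight $W^2$.
- In an $S$-cell, $v$ is loaded with $y$ and is tied by weight $W^2$ to a $y$-anchor. The member $u$ is loaded from the same supplier through an edge of weight one.

Held cells are trees, and everyone else is a leaf. So $G_1$ and $G_2$ are forests.

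The *rank* of an option at an individual is the largest $j\ge1$ such that an edge of weight $W^j$ leads to one of its holders, and is zero if there is none. The $b_c$ are bounded above and below on $K$. Hence, as $W\to\infty$, a comparison between different ranks is won by the higher rank with probability tending uniformly to one. On our bounded time window, we may thus use the ideal dynamics in which this always happens, at a cost tending to zero.

In the ideal dynamics, a held pair joined by weight $W^4$ never changes once it agrees. While $u$ and $v$ disagree, each adopts the other's option at rate one. They therefore agree by time $T$ except with probability $e^{-2T}$. Their common option is the cell's output.

Consider a correctly loaded $A$-cell with $x\ne y$. The options of $u$ and $v$ always have rank at least two, so attached leaves have no effect. If $z\in\{x,y\}$, only the two agreeing moves are possible. Otherwise each of $u,v$ also moves to $z$ at rate one, after which only agreeing moves remain. In that case the output is $z$ with probability $\frac12\cdot\frac12$, and $x$ and $y$ are equally likely. The cell thus realizes $A$.

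In an $S$-cell with $u$ initially distributed as $p^y$, the member $v$ can move only to the option of $u$. Until agreement, $u$ moves from $c\ne y$ to $c'\ne y$ at rate $\pi_{c'}/(\pi_c+\pi_{c'})$. This preserves $p^y$ conditioned on avoiding $y$. Both agreeing moves have constant rate one, so the cell realizes $S$.

Once their suppliers have agreed, the leaves evolve independently. A leaf of weight $W$ adopts its supplier's option at rate one and keeps it. A leaf of weight one converges to $p^y$, uniformly on $K$. Induction over the layers shows that, as $T\to\infty$, the joint law of the outputs approaches that of the circuit fed with the root's output. All followers then copy their outputs with probability tending to one.

**Step 5: choosing the constants.** Choose the size $R$ of each follower group so that cells contain at most a fraction $\varepsilon/8$ of the population. Then choose $T$, $\tau$ and $W$, in this order, so that the errors in Step 4 and (A.2) sum to at most $\varepsilon/16$. This gives
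$$\mathbb E_\theta\|f-\Phi(\theta)\|_1\le\varepsilon/4+\varepsilon/4+2\cdot\varepsilon/8<\varepsilon.$$
Finally, complete each forest to a tree with edges of sufficiently small positive weight. The stationary law is jointly continuous in $\theta$ and the weights, so the strict inequality persists on $K$. ∎

### Proof of Corollary 1

The rule assigning everyone to the $j$th best option is locally constant on $K$ and neutral. Apply the preceding construction to it.

In either forest, a component containing followers has at least $R$ vertices and only edges of weight at least $W$. Let $c^*$ be the best option, and compare the weights (A.1) on this component with that of unanimity for $c^*$. Any state that is not unanimous has relative weight at most $e^{-b_{c^*}W}$. Unanimity for $c\ne c^*$ has relative weight at most $(\pi_c/\pi_{c^*})^R$.

Taking $R$ and $W$ large enough in Step 5 therefore makes the static frequency of $c^*$ exceed $1-\varepsilon$, uniformly on $K$. This also survives the addition of light edges. ∎

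### Proof of Theorem 3

Below, $\kappa>0$ and $C$ denote constants that may change from line to line and do not depend on the clique sizes. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [14] in the following form. For at most $n$ independent identically distributed real variables, consider the number that are at most $\sigma$. The probability that it differs from its mean by more than $a$, for some $\sigma$, is at most $2e^{-2a^2/n}$.

Since appeals are equal, if the numbers of neighbors holding two compared options differ by at least $a$, the less represented option wins with probability at most $Ce^{-\kappa a}$. The *lead* of an option in a clique is its count minus the largest other count.

**Lemma 3.** *Consider a clique of $n$ individuals, each with at most $C_0$ neighbors outside it. For large $n$, with constants depending on $C_0$ and $K$, the following hold whatever the outside state.*

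*(a) A unanimous clique changes within time $\sigma$ with probability at most $\sigma e^{-\kappa n}$.*

*(b) If $x$ has lead $\ell\ge n^{2/3}$, the clique is unanimous for $x$ at time $n$ with probability at least $1-Ce^{-\kappa\ell^2/n}$.*

*(c) From any state, the clique becomes unanimous by time $n+1$ with probability at least $e^{-Cn^{2/3}}$.*

*Proof.* (a) The rate of leaving unanimity is at most $Cqn\,e^{-\kappa(n-1-C_0)}$.

(b) Except with probability $Cn^2e^{-\kappa\ell}$, every comparison in the clique up to time $n$ with a count difference of at least $\ell/4$ is won by the better represented option. On this event, as long as the lead of $x$ is at least $\ell/2$, nobody leaves $x$ and each member joins it when its $x$-clock first rings.

A member can then hold $y\ne x$ only if it did not start at $x$, its $x$-clock has not rung, and it either started at $y$ or its $y$-clock has rung. These clock conditions define the count of $x$ and an upper bound on the count of $y$. Let $n_x,n_y$ be the initial counts and $w=1-e^{-\sigma}$. At time $\sigma$, the means of the two quantities are
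$$(1-w)n_x+wn\qquad\text{and at most}\qquad(1-w)n_y+w(n-n_x).$$
They differ by at least $(1-w)\ell+wn_x\ge\ell$.

Each quantity is a constant plus a signed sum of boundedly many empirical counts of first ring times, or of minima of two such times. By DKW, all stay within $\ell/5$ of their means except with probability $Ce^{-\kappa\ell^2/n}$. The lead then never falls below $\ell/2$. By time $n$, all $x$-clocks have rung except with probability $ne^{-n}$.

(c) Let $x$ be a most frequent option. While its lead lies in $[0,n^{2/3})$, at least $n/3$ members hold other options. Even given the times of all rings in the clique, the next ring converts such a member to $x$ with probability at least $\kappa$. Each conversion raises the lead. With probability tending to one, at least $\lceil n^{2/3}\rceil$ rings occur by time one. So the lead reaches $n^{2/3}$ by then with probability at least $e^{-Cn^{2/3}}$, and (b) applies. ∎

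**Scales.** Let $M\to\infty$ through powers of $32$, and put
$$T=e^{M^{7/10}},\qquad\tau=e^{M^{3/4}}.$$
The circuit will have $e^{O(M^{5/6})}$ cells and depth $O(M^{5/6})$, so (A.2) tends to zero.

Each cell has an *output clique*, of size $M$ unless stated otherwise and never smaller than $M^{4/5}$. The root is a single clique. A cell *settles* on $x$ if its output clique is unanimous for $x$ from time $T$ to the end of the phase. For cells consisting of one clique, Lemma 3 gives two facts.

1. A clique of size $n$ with a lead of at least a fixed positive fraction of $n$ settles on the leading option, except with probability $e^{-\kappa n}$.
2. A clique of size $M$ settles on some option from any state, except with probability $e^{-\kappa M}$.

For the second fact, apply (c) repeatedly up to time $T$ and then use (a).

**Loading.** Fix $\eta>0$, sufficiently small in terms of $q$, $\gamma$ and $\varepsilon$. A member *loaded with $x$* is tied to $m$ members of the supplier's output clique. The constant $m$ is chosen so that, if these all hold $x$, its stationary probability of holding $x$ exceeds $1-\eta/2$ on $K$. A *sampler of $y$* is tied to just one member of the clique supplying $y$.

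Using binary trees of copy cells, we let each cell supply boundedly many others. These have size at most a constant multiple of its own. Spreading the edges evenly gives each member of an output clique boundedly many neighbors outside its cell.

From time $T$ on, compare the loaded members with the process in which their suppliers are frozen. The two processes agree if the suppliers settle. In the frozen process the members are independent chains, which are close to stationarity at the end of the phase. By Hoeffding's inequality, the frequencies in a part of size $n$ are then within $\eta$ of the point mass at $x$, or of $p^y$, except with probability $e^{-\kappa n}$.

**Cells made of one clique.** Part sizes are rounded to integers.

A copy cell is loaded entirely with its input. A $D$-cell has fractions $3/10,3/10,4/10$ loaded with $x,y,z$. In both cases the desired output has a lead linear in the size.

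A test cell has inputs $y$ and $x\ne x'$, and a threshold $\lambda\in[-1,1]$. One quarter of its members are samplers of $y$. Fractions $(3-\lambda)/8$ and $(3+\lambda)/8$ are loaded with $x$ and $x'$. Up to $O(\eta)$, the frequencies of $x$ and $x'$ differ by $(p^y_x-p^y_{x'}-\lambda)/4$, the larger is at least $3/8$, and all others are at most $1/4$.

The test therefore answers $x$ if $p^y_x-p^y_{x'}\ge\lambda+\gamma/2$, and answers $x'$ if $p^y_x-p^y_{x'}\le\lambda-\gamma/2$. Otherwise it still settles on some option. Use a grid of thresholds of mesh at most $\gamma/2$. The largest threshold with answer $x$, taken as $-1$ if there is none, estimates $p^y_x-p^y_{x'}$ within $\gamma$.

**The $L$-cell.** Its output clique $O$ is loaded with $x$. Two sets $X,Y$, each of size $20M$ and without internal edges, are loaded with $x$ and $y$, respectively. Both are completely joined to $O$. There are also five anchor cliques.

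- $X$ is completely joined to anchors of sizes $100M,300M,900M$, loaded with $x,z,y$, respectively.
- $Y$ is completely joined to anchors of sizes $100M,300M$, loaded with $y,x$, respectively.

Except with probability $e^{-\kappa M}$, every comparison in this cell during the phase with a count difference of at least $M/2$ is won by the better represented option. We work on this event. Counts are in units of $M$, with errors $O(\eta)$.

An anchor member has only $20M$ outside neighbors, so it never abandons its anchor's option. If $x=y$, then almost all of $X\cup Y$ keeps $x$, and $O$ settles on $x$.

Let $x\ne y$. Members of $Y$ rank $x$ first and $y$ second. Members of $X$ rank $y$ first and $x$ second, unless the inputs are distinct, in which case their order is $y,z,x$. Correctly loaded members of $Y$ thus move to $x$ at rate one, and those of $X$ move to $y$ at rate one. For distinct inputs, members of $X$ also move from $x$ to $z$ at rate one.

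By DKW, except with probability $e^{-\kappa M}$, the counts in $X\cup Y$ at all times $\sigma$ are
$$20\ \text{ for }y,\qquad20(1-h)\ \text{ for }x,\qquad20h\ \text{ for all other options together}.$$
Here $h=e^{-\sigma}-e^{-2\sigma}\le1/4$ for distinct inputs, and $h=0$ otherwise.

If the inputs are not distinct, members of $O$ see $21$ for $x$ against $20$ for $y$. Nobody in $O$ leaves $x$, and $O$ settles on $x$.

If the inputs are distinct, then $h\ge0.09$ while $e^{-\sigma}\in[0.1,0.9]$. In this interval, members of $O$ see at least $20$ for $y$, at most $19.2$ for $x$, and at most $6$ for any other option. The interval has length $\ln9$, so at its end a fraction at least $8/9-\eta$ of $O$ holds $y$, except with probability $e^{-\kappa M}$. From then on, $y$ has count at least $20+8/9$ and every other option at most $20+1/9$. Hence nobody leaves $y$, and $O$ settles on $y$.

The cell therefore computes $L$, except with probability $e^{-\kappa M}$.

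**Producing a listing.** A *source* is a chain of cliques of sizes $M^{4/5},2M^{4/5},\dots,M$ in consecutive layers. The first consists of samplers of a copy of the root's output. Each later clique is a copy cell of its predecessor. Use $\lceil e^{M^{5/6}}\rceil$ groups of $q$ sources, all starting in the same layer.

The last clique of a source settles whatever happens earlier in its chain, except with probability $e^{-\kappa M}$. By a union bound, with probability $1-o(1)$ all these last cliques settle and all cells outside the sources behave as described.

Call a group *lucky* if, for every $j$, the first clique of its $j$th source is unanimous for option $j$ after loading. In the frozen process, groups are lucky independently, each with probability at least $e^{-CM^{4/5}}$. Hence a lucky group exists with probability $1-o(1)$.

The first lucky group transmits its options along its chains, except with probability $O(\log M)\,e^{-\kappa M^{4/5}}$. A balanced binary tree of the circuits in Lemma 1(b) then returns a listing $\rho$.

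**Conclusion.** Apply test cells to the entries of $\rho$ to estimate $\Gamma(\theta^\rho)$, and append the circuit of Lemma 2. Replicate its outputs equally by binary trees of copy cells, until layer $H$ contains at least a quarter of all cell members. The stated bounds on size and depth still hold.

Give each output $RM$ followers, loaded as above, where $R$ is a constant. With probability $1-o(1)$,
$$\|f-\Phi(\theta)\|_1\le\varepsilon/4+q\eta+8/R.$$
This is below $\varepsilon/2$ for small $\eta$ and large $R$.

Every component of either graph contains a held output clique. Join the components in a chain by single edges between such cliques. This adds at most two outside neighbors to any individual, so all estimates remain valid. Taking $M$ large completes the proof. ∎

### Proof of Theorem 4

(1) Let $b$ be the common value of the $b_c$. Let $n$ and $n'$ be the weights of the neighbors that do and do not hold $c$. The updating individual chooses $c$ with probability at least
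$$\frac{\pi_ce^{bn}}{\pi_ce^{bn}+(1-\pi_c)e^{bn'}}.$$
This is the monotone update probability of a two-option population with parameters $(\pi_c,1-\pi_c)$ and $(b,b)$. We can couple the populations so that the holders of $c$ always include the holders of the first option in the two-option population. If $\pi_c\ge1/2$, Theorem 1 gives that option average frequency at least $1/2$.

(2) Let every cell be a pair $u,v$ joined by weight $W^4$ and read through $v$. As $W\to\infty$, the first member of a held pair to update adopts the other's option, and the pair then stays fixed. If both members are loaded with the same law, the output has that law.

For a $D$-cell, tie each member during loading to the suppliers of $x,y,z$ by weights $2W,2W,3W$, adding weights when suppliers coincide. Appeals are equal, so both members choose $D(x,y,z)$ with probability tending to one. Leaving both members isolated during loading instead gives a sample from $\pi$. Tying both by weight one to a supplier of $y$ gives a sample from $p^y$.

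On $K$, every $\pi_c$ is bounded away from $0$ and from $1/2$. A sufficiently long independent sample from $\pi$ therefore satisfies the hypothesis of Lemma 1(c) with probability uniformly close to one. This gives a listing $\rho$. Samples from the laws $p^{\rho_j}$ estimate $\Gamma(\theta^\rho)$, and Lemma 2 supplies the outputs.

Attach followers by weight $W$, and choose $R,T,\tau,W$ and light connecting edges as in Step 5 of the proof of Theorem 2. The same bound on $\mathbb E_\theta\|f-\Phi(\theta)\|_1$ follows. ∎
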